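# Skip Connections and the Monotone Conditioning of Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local eccentricity of a deep network's loss landscape is governed by ratios of singular values of its local linear representation. We show that, for Gaussian weights, strengthening a skip connection improves these ratios themselves, and not only bounds on them. For a Gaussian matrix $W$ of any size, we couple the matrices $W+\rho\,\mathrm{Id}$, $\rho\ge 0$, so that every ratio $s_i/s_j$ with $i<j$ is strictly decreasing in $\rho$. In particular, the condition number decreases stochastically along the whole path from a plain layer to a residual one. For absolute value networks of any width and depth, we deduce that every convex measure of the spread of the log singular values is non-increasing in expectation in each skip strength, and that the gain is almost surely exponential in the depth. The monotonicity also holds for ReLU and leaky-ReLU networks with random orthogonal skip connections. For the standard two-matrix ReLU block, we prove that the expected log condition number decreases at an explicit rate once the skip strength exceeds the gain of the branch. The width required for this does not depend on the depth.

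**Keywords:** Deep Learning, Skip Connections, Singular Values, Condition Number, Stochastic Order

## 1 Introduction

Deep networks with skip connections [2] are easier to train than networks without them, and their loss landscapes look more regular [3]. Riedi, Balestriero and Baraniuk [1] proposed to explain this through matrix perturbation. A network with activation $\phi(t)=\max(t,\eta t)$ is piecewise affine [4]. As a function of the weights $W$ of one layer, its output therefore equals $MDWz$ plus a constant on each region. Here $z$ is the input of that layer, $D$ is the diagonal matrix of its activation slopes, and $M$ represents the subsequent layers. The squared-error loss is locally quadratic, and the architecture affects its shape through the singular values of $MD$.

The idea of [1] is to give the skip connection a strength $\rho$, with $\rho=0$ for a plain network, and to follow the singular values as $\rho$ grows. That paper bounds the condition number $\kappa$ for small weights. For one absolute value layer with small Gaussian weights, it shows that $\rho=1$ beats $\rho=0$ with probability tending to one as the width grows. Its closing experiment suggests much more: $\kappa$, and even each ratio $s_1/s_i$, appears to fall steadily with $\rho$. This leaves a basic question. *Does a stronger skip connection always improve the conditioning?*

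For fixed weights the answer is no. The function $\kappa(W+\rho\,\mathrm{Id})$ blows up whenever $-\rho$ approaches a real eigenvalue of $W$, and an $n\times n$ Gaussian matrix has about $\sqrt{n/2\pi}$ negative eigenvalues on average [5]. The question must therefore be asked about distributions.

We study three kinds of layers, with width $n\geq 2$ and $\eta\in[-1,1]$:

$$
\begin{aligned}
\text{(A)}\quad & f_k(z)=\rho_k z+W_k|z|+b_k,\\
\text{(B)}\quad & f_k(z)=\phi\big((\rho_kO_k+W_k)z+b_k\big),\\
\text{(C)}\quad & f_k(z)=\rho_k z+V_k\,\phi(W_kz+b_k).
\end{aligned}
$$

The weights are Gaussian, and $O_k$ is a random orthogonal matrix. Type (C) is the standard residual block. We reach three conclusions.

First, for a single layer the answer is yes in a strong sense (Theorem 6). There is a coupling in which *all* ratios of singular values of $W+\rho\,\mathrm{Id}$ decrease simultaneously, for all $\rho\geq0$. Neither the width nor the size of the weights is restricted.

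Second, the improvement survives composition. In networks of type (A) or (B), of any width and depth, raising any one $\rho_k$ cannot increase the expectation of any convex measure of the spread of the log singular values (Theorem 9). For type (A), any increase of a common skip strength improves $\kappa$ by a factor that is almost surely exponential in the depth (Theorem 10).

Third, for type (C) we prove

$$
\mathbb E\log\kappa(M(\boldsymbol\rho))-\mathbb E\log\kappa(M(\boldsymbol\rho'))\ \ge\ \frac{\gamma^2}{4}\sum_k\big(\rho_k^{-2}-\rho_k'^{-2}\big)
$$

whenever $\rho_k'\ge\rho_k\ge\gamma+\varepsilon$ and $n\ge n_0(\varepsilon)$ (Theorem 14). Here $\gamma$ is the gain of the branch, which is $1/\sqrt2$ for ReLU in our normalization.

The closest earlier result on random matrices is Śniady's comparison theorem [6]; see also [7] and, for real matrices, [8]. It implies that each singular value of $W+\rho\,\mathrm{Id}$ increases stochastically with $\rho$. Since the numerator and the denominator of $\kappa$ then both increase, it does not decide our question.

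In deep learning, stability bounds are known for small residual branches [9, 10], and Jacobian spectra have been computed in the wide limit [11]. Zhao, Singh and Lucchi [12] bound the Gauss–Newton condition number of linear residual networks by a quantity that improves with the skip strength. They check numerically that the true value improves too. Other comparisons of plain and residual networks concern kernel matrices [13], shifts of the singular values [14], Lyapunov spectra [15] and effective rank [16]. To our knowledge, none of these works proves monotonicity in $\rho$ of the law or the mean of the actual condition number at finite width.

Our method begins with the Hellmann–Feynman formula used in [1], which says that $s_i'(\rho)$ is the cosine of the angle between the $i$-th left and right singular vectors. We average this cosine conditionally on the singular values. The result is a deterministic flow with the correct distribution at every $\rho$, a device familiar from the transport of measures [17, 18]. The velocity of the flow is the logarithmic gradient of a matrix Bessel function. We order its components by means of an integral representation due to Kaneko [19] and Forrester [20].

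Section 2 collects notation and known results. Section 3 identifies the law of $M$. Section 4 treats one layer, Section 5 treats deep networks of types (A) and (B), and Section 6 treats type (C). Section 7 states what remains open.

## 2 Background

### 2.1 Notation

**Singular values.** A matrix $A$ of rank $r\ge1$ has non-zero singular values $s_1\ge\dots\ge s_r$. As in [1], we set $\kappa(A)=s_1/s_r$. The *centered log-spectrum* $\ell(A)\in\mathbb R^r$ has entries $\log s_i-\frac1r\sum_j\log s_j$. We write $\|A\|$ for the operator norm and $\|A\|_F$ for the Frobenius norm.

**Frames and volumes.** A *frame* is a matrix with orthonormal columns. With $\mathrm{vol}(Y)=\det(Y^TY)^{1/2}$, we have

$$
s_1(A)\cdots s_j(A)=\max\{\mathrm{vol}(AH): H\text{ is a frame with } j\text{ columns}\}. \tag{1}
$$

**Spread functions.** We write $x\prec y$ if $x$ and $y$ have the same sum and, for each $j$, the $j$ largest entries of $x$ sum to at most those of $y$. Equivalently, $x$ is a convex combination of permutations of $y$ [22]. A *spread function* is a function $\Phi(A)=\Phi_r(\ell(A))$, where each $\Phi_r:\mathbb R^r\to[0,\infty)$ is convex and symmetric under permutations. We set $\Phi(0)=0$. Examples are $\log\kappa$, the powers $\kappa^q$ with $q>0$, and the variance of the log singular values. Expectations of spread functions may be infinite.

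**Random matrices.** A *standard Gaussian* matrix has independent $N(0,1)$ entries. We write $A\sim B$ if the non-zero singular values of $A$ and $B$ have the same joint law. A square random matrix $X$ is *invariant* if $UXU^T$ has the law of $X$ for every orthogonal $U$. Products of independent invariant matrices are invariant.

### 2.2 Gaussian and orthogonal matrices

We use Gaussian concentration and Bernstein's inequality freely [26]. In particular, a standard Gaussian $m\times n$ matrix has norm at most $\sqrt m+\sqrt n+t$ with probability at least $1-e^{-t^2/2}$. Also, $\log|P|$ is integrable for every non-zero polynomial $P$ in Gaussian variables. This justifies all expectations of logarithms below.

The next statement is [23, Theorems 7.4.1 and 7.5.6], after rescaling the variables by $4$.

**Proposition 1 (Matrix Bessel Function).** *Let $H$ be a uniformly distributed $n\times r$ frame, and let $\Psi(Z)=\mathbb E\exp\operatorname{tr}(H^TZ)$. Then $\Psi(Z)=\psi(s_1^2,\dots,s_r^2)$, where the $s_i$ are the singular values of $Z$ and $\psi(x)={}_0F_1(n/2;\operatorname{diag}(x)/4)$ is entire. The function $\psi$ is the only symmetric function, analytic at $0$ with $\psi(0)=1$, that satisfies for every $i$*

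$$
2x_i\,\partial_i^2\psi+(n-r+1)\,\partial_i\psi+\sum_{j\ne i}\frac{x_i\partial_i\psi-x_j\partial_j\psi}{x_i-x_j}=\frac{\psi}{2}. \tag{2}
$$

We use Gordon's inequality [24] in the form given in [25].

**Proposition 2 (Gordon).** *Let $S,T\subset\mathbb R^n$ be compact, and let $\chi$ be continuous on $S\times T$. Let the matrix $G$ and the vectors $g,h$ be independent and standard Gaussian. Then, for every real $c$,*

$$
\mathbb P\Big[\min_{w\in S}\max_{v\in T}\big(v^TGw+\chi(w,v)\big)<c\Big]\le 2\,\mathbb P\Big[\min_{w\in S}\max_{v\in T}\big(\|w\|\,g^Tv+\|v\|\,h^Tw+\chi(w,v)\big)\le c\Big].
$$

The last fact is Gelfand's classical transposition argument.

**Lemma 3 (Commutation).** *Let $A,B,X$ be fixed $r\times r$ matrices, and let $U,U'$ be independent Haar orthogonal matrices. Then $BUXU'A\sim XUBU'A$.*

*Proof.* The law of the singular values of $PUQ$ depends on $P$ and $Q$ only through their singular values. By transposition it is symmetric in $P$ and $Q$. Hence $BUX\sim XUB$. Now apply the first observation to the product with $U'A$. ∎

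## 3 The Local Linear Representation of a Random Deep Network

Within a region, the quadratic term of the loss for one datum is $\|MDWz\|^2$. Its matrix with respect to the columnized $W$ is $zz^T\otimes(MD)^T(MD)$, with non-zero eigenvalues $\|z\|^2s_i(MD)^2$. (In [1], $zz^T$ is replaced by its diagonal. The factor that depends on the architecture is the same.) Gradient descent on this quadratic, with step size the reciprocal of the largest curvature, contracts its $i$-th mode by the factor

$$
1-s_i(MD)^2/s_1(MD)^2. \tag{3}
$$

This is why we study ratios of singular values.

We now specify the subsequent layers. All their parameters are independent.

- The entries of $W_k$ are $N(0,1/n)$. In (A) and (B), $W_k$ is $n\times n$.
- In (B), $O_k$ is Haar orthogonal.
- In (C), $W_k$ is $m\times n$ with $m\ge n$, and $V_k$ is $n\times m$ with $N(0,1/m)$ entries.
- The entries of $b_k$ have a symmetric density.

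Fix an input, with non-zero coordinates in case (A). Almost surely $f_p\circ\dots\circ f_1$ is affine near this input, and we denote its matrix by $M=M(\boldsymbol\rho)$, where $\boldsymbol\rho=(\rho_1,\dots,\rho_p)$.

The activation patterns inside $M$ depend on the weights and on $\boldsymbol\rho$. A sign-flipping argument, as in [21], removes this dependence.

**Lemma 4 (Decoupling).** *The matrix $M^TM$ has the law of $N^TN$, where $N=X_p\cdots X_1$ has the independent factors*

$$
\text{(A)}\ \ X_k=\rho_k\mathrm{Id}+W_k,\qquad \text{(B)}\ \ X_k=D_k(\rho_kO_k+W_k),\qquad \text{(C)}\ \ X_k=\rho_k\mathrm{Id}+V_kD_kW_k .
$$

*Here the $D_k$ are diagonal and independent of the weights, with independent entries uniform on $\{\eta,1\}$. In particular, $MD\sim ND$ for every fixed $D$. In cases (A) and (C), the Jacobians of the layers themselves have the joint law of $X_1,\dots,X_p$.*

The same proof applies to other weight variances. These only rescale the factors $X_k$ and the strengths $\rho_k$, so our normalization loses no generality.

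*Proof.* Condition on the layers before $k$, which fixes the input $z$ of layer $k$.

In case (A), the Jacobian is $\rho_k\mathrm{Id}+W_k\operatorname{diag}(\operatorname{sgn}z)$, which has the law of $X_k$.

In case (C), it is $\rho_k\mathrm{Id}+\sum_i\phi'(w_i^Tz+b_k[i])\,v_iw_i^T$, where the $w_i^T$ are the rows of $W_k$ and the $v_i$ are the columns of $V_k$. Multiply each triple $(v_i,w_i,b_k[i])$ by an independent uniform sign. This preserves the law of the parameters and the products $v_iw_i^T$. It makes the slopes independent and uniform, given the original parameters.

In both cases the conditional law does not depend on the earlier layers, which proves the claim.

In case (B), put $Y=\rho_kO_k+W_k$ and replace $(Y,b_k)$ by $(SY,Sb_k)$, where $S$ is an independent uniform diagonal sign matrix. This preserves the law. The Jacobian becomes $SD_kY$, with $D_k$ uniform and independent of $Y$.

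Let $K_k$ be the Gram matrix of the Jacobian of $f_p\circ\dots\circ f_k$, with $K_{p+1}=\mathrm{Id}$. Suppose that $K_{k+1}$ is invariant and independent of the layers up to $k$. Conditionally on the layers before $k$, the matrix $K_k$ then has the law of $Y^TD_kSK_{k+1}SD_kY$, and hence that of $X_k^TK_{k+1}X_k$. This law does not depend on $z$. It is invariant because $YU$ has the law of $Y$ for orthogonal $U$. Backward induction on $k$ completes the proof. ∎

## 4 A Skip Connection Contracts All Ratios of Singular Values

### 4.1 An inequality for the matrix Bessel function

The following lemma says that $\psi$ is increasing and strictly Schur-concave.

**Lemma 5 (Ordered Derivatives).** *For $x\in[0,\infty)^r$ we have $\partial_i\psi(x)>0$. If $x_i>x_j$, then*

$$
\partial_j\psi(x)-\partial_i\psi(x)\ \ge\ \frac{x_i-x_j}{2n(n-1)(n+2)}\ >\ 0 .
$$

The polynomials in the proof are a case of the integrals of [19, 20]. We verify directly what we need about them.

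*Proof.* *(i) A family of polynomials.* For $d\ge1$ and $\lambda\in(0,\infty)^d$, put

$$
w(\lambda)=\prod_l\lambda_l^{\,n-r}e^{-\lambda_l}\prod_{l<l'}(\lambda_l-\lambda_{l'})^4,\qquad \Pi=\prod_{i=1}^r\prod_{l=1}^d(x_i+\lambda_l).
$$

Write $\langle u\rangle=\int u\,\Pi\,w\,d\lambda$, $P(x)=\langle1\rangle$ and $t_{il}=1/(x_i+\lambda_l)$. Then

$$
\partial_iP=\Big\langle\sum_lt_{il}\Big\rangle,\qquad \partial_i^2P=2\Big\langle\sum_{l<l'}t_{il}t_{il'}\Big\rangle,
$$

and, for $i\ne j$,

$$
\frac{\partial_jP-\partial_iP}{x_i-x_j}=\Big\langle\sum_lt_{il}t_{jl}\Big\rangle,\qquad \frac{x_i\partial_iP-x_j\partial_jP}{x_i-x_j}=\Big\langle\sum_l\lambda_lt_{il}t_{jl}\Big\rangle. \tag{4}
$$

Each $t$ cancels a factor of $\Pi$. So $P$ and all four expressions are polynomials in $x$ with non-negative coefficients.

*(ii) A differential equation.* The function $\lambda_lt_{il}\Pi w$ vanishes at $\lambda_l=0$ and at infinity. Integrating its $\lambda_l$-derivative and summing over $l$ gives

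$$
\Big\langle\sum_lt_{il}\Big(n-r+1-\lambda_l+\sum_{j\ne i}\lambda_lt_{jl}+4\sum_{l'\ne l}\frac{\lambda_l}{\lambda_l-\lambda_{l'}}\Big)\Big\rangle=0 .
$$

We have $\lambda_lt_{il}=1-x_it_{il}$ and $(\lambda_lt_{il}-\lambda_{l'}t_{il'})/(\lambda_l-\lambda_{l'})=x_it_{il}t_{il'}$. Therefore

$$
2x_i\partial_i^2P+(n-r+1+x_i)\,\partial_iP+\sum_{j\ne i}\frac{x_i\partial_iP-x_j\partial_jP}{x_i-x_j}=d\cdot P .
$$

Consequently $Q_d(x)=P(x/(2d))/P(0)$ satisfies (2) with the coefficient $n-r+1$ replaced by $n-r+1+x_i/(2d)$.

*(iii) The limit.* By (i), every term on the left of the equation for $Q_d$ is non-negative on $[0,\infty)^r$. Hence $\partial_iQ_d\le Q_d/2$ there. Since the coefficients are non-negative, it follows that $|Q_d(x)|\le\exp(\frac12\sum_i|x_i|)$ on $\mathbb C^r$.

By Montel's theorem, a subsequence converges locally uniformly with all derivatives. The limit is symmetric, equals $1$ at $0$, and satisfies (2). By Proposition 1 it is $\psi$. Thus the entire functions $\partial_i\psi$ and $(\partial_j\psi-\partial_i\psi)/(x_i-x_j)$ have non-negative Taylor coefficients.

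*(iv) The constant terms.* The standard moments

$$
\mathbb EH[1,1]^2=\frac1n,\qquad \mathbb EH[1,1]^4=\frac{3}{n(n+2)},\qquad \mathbb EH[1,1]^2H[2,2]^2=\frac{n+1}{n(n-1)(n+2)}
$$

give the expansion

$$
\psi(x)=1+\frac{\sum_ix_i}{2n}+\frac{\sum_ix_i^2}{8n(n+2)}+\frac{(n+1)\sum_{i<j}x_ix_j}{4n(n-1)(n+2)}+\cdots .
$$

So the two constant terms are $1/(2n)$ and $1/(2n(n-1)(n+2))$. ∎

### 4.2 The averaged Hellmann–Feynman flow

**Theorem 6 (Monotone Coupling).** *Let $1\le r\le n$. Let $G$ be a standard Gaussian $n\times r$ matrix and $H_0$ a fixed $n\times r$ frame. There are random smooth functions $\sigma_1(\rho)>\dots>\sigma_r(\rho)>0$ on $[0,\infty)$ with the following properties.*

*(i) For each $\rho$, they have the joint law of the singular values of $G+\rho H_0$.*

*(ii) For all $\rho>0$ and all $i$, we have $0<\sigma_i'(\rho)\le1$.*

*(iii) For all $\rho>0$ and all $i<j$, we have $(\sigma_i/\sigma_j)'(\rho)<0$.*

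The stochastic increase expressed by (ii) is known [6, 8]. The new assertion is (iii).

*Proof.* Let $H$ be a uniform frame independent of $G$. Rotating on the left shows that $G+\rho H_0\sim G+\rho H$. Denote the standard Gaussian density by $q_0$. Then $G+\rho H$ has density $q_\rho(Z)=\mathbb E\,q_0(Z-\rho H)$, and

$$
q_0(Z-\rho H)=q_0(Z)\,e^{-r\rho^2/2}\,e^{\rho\operatorname{tr}(H^TZ)} .
$$

Differentiating under the expectation yields

$$
\partial_\rho q_\rho=-\operatorname{div}\mathbb E\big[H\,q_0(Z-\rho H)\big]=-\operatorname{div}(q_\rho\,\xi_\rho),\qquad \xi_\rho(Z)=(\nabla\log\Psi)(\rho Z). \tag{5}
$$

The field $\xi_\rho$ is smooth. As a weighted mean of frames, it has operator norm at most $1$. So the equation $Z'=\xi_\rho(Z)$ generates a global flow of diffeomorphisms $T_\rho$. By (5) and Liouville's formula, $q_\rho(T_\rho Z)\det\nabla T_\rho(Z)$ is constant in $\rho$. Hence $T_\rho G$ has density $q_\rho$.

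Write $G=V\operatorname{diag}(\sigma(0))U^T$. Almost surely the singular values $\sigma_i(0)$ are distinct and positive. Let $\sigma(\rho)$ solve

$$
\sigma_i'=2\rho\,\sigma_i\,\frac{\partial_i\psi}{\psi}\big(\rho^2\sigma_1^2,\dots,\rho^2\sigma_r^2\big). \tag{6}
$$

The right side is the $i$-th diagonal entry of $\xi_\rho$ at the $n\times r$ diagonal matrix with entries $\sigma_i$. It is therefore bounded by $1$, and the solution is global. The hyperplanes $\sigma_i=0$ are invariant under (6), and so are the hyperplanes $\sigma_i=\sigma_j$, by the symmetry of $\psi$. Thus the $\sigma_i(\rho)$ remain positive and ordered.

By the Hellmann–Feynman formula, a simple positive singular value has gradient $v_iu_i^T$, where $v_i$ and $u_i$ are its left and right singular vectors. The chain rule then shows that $V\operatorname{diag}(\sigma(\rho))U^T$ solves $Z'=\xi_\rho(Z)$. So it equals $T_\rho G$, which proves (i).

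Lemma 5 and (6) give (ii). For $i<j$ they also give

$$
\Big(\log\frac{\sigma_i}{\sigma_j}\Big)'=2\rho\,\frac{\partial_i\psi-\partial_j\psi}{\psi}\big(\rho^2\sigma_1^2,\dots,\rho^2\sigma_r^2\big)<0 .\qquad ∎
$$

In the single-layer setting of [1], we obtain the following.

**Corollary 7 (Every Width, Every Skip Strength).** *Let $W_1$ be an $n\times n$ matrix with independent centered Gaussian entries of any common positive variance. Let $D_1$ be a fixed diagonal sign matrix. Let $D$ be a fixed diagonal matrix of rank $r\ge2$, with entries in $\{-1,1\}$ or in $\{0,1\}$. For all $i<j\le r$ and $t>1$, the singular values of $(D_1W_1+\rho\,\mathrm{Id})D$ have the property that*

$$
\rho\mapsto\mathbb P[s_i/s_j>t]\quad\text{is strictly decreasing on }[0,\infty).
$$

*In particular, this holds for $\mathbb P[\kappa>t]$.*

*Proof.* The matrix $D_1W_1$ has the law of $W_1$, and $D$ either is orthogonal or selects $r$ columns. After rescaling, Theorem 6 shows that the probability is non-increasing.

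For strictness, let $\rho<\rho''<\rho'$. The flow (6) maps the set $\{\sigma_1>\dots>\sigma_r>0\}$ onto itself, so some trajectory has $\sigma_i/\sigma_j=t$ at $\rho''$. All trajectories starting near it have ratio above $t$ at $\rho$ and below $t$ at $\rho'$. These starting points have positive probability. ∎

Under the coupling, all the non-zero contraction factors (3) improve at once. Rotational symmetry alone would not give this. For a Haar orthogonal $O$ with $n\ge3$, we have $\kappa(O)=1<\kappa(O+\rho\,\mathrm{Id})$ almost surely when $0<\rho<1$.

## 5 Skip Connections Improve Conditioning at Every Depth

### 5.1 One layer between arbitrary matrices

Better ratios in one factor need not give better ratios in a product. We show that they do so on average, even when the other factors are singular, as they are for ReLU.

**Proposition 8.** *Let $A,B$ be fixed $n\times n$ matrices. Let $G$ be standard Gaussian, and let $O$ be an independent Haar orthogonal matrix. For every spread function $\Phi$, the function $\rho\mapsto\mathbb E\,\Phi\big(B(G+\rho O)A\big)$ is non-increasing on $[0,\infty)$.*

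*Proof.* *(i) Reduction to one invertible factor.* By transposition we may assume that $r=\operatorname{rank}A\le\operatorname{rank}B$, and we may assume $r\ge1$. Write $A=H_0A_0H_1^T$, where $H_0,H_1$ are $n\times r$ frames and $A_0$ is invertible.

The law of $(G+\rho O)H_0$ is unchanged by rotations on either side, and its singular values are distributed as in Theorem 6. It is therefore the law of $HU\Sigma(\rho)U'$. Here $\Sigma(\rho)=\operatorname{diag}(\sigma(\rho))$, the frame $H$ is uniform, $U$ and $U'$ are Haar orthogonal of size $r$, and all four are independent.

Since $\operatorname{rank}B\ge r$, the matrix $B_0=(H^TB^TBH)^{1/2}$ is almost surely invertible. By Lemma 3,

$$
B(G+\rho O)A\ \sim\ B_0U\Sigma(\rho)U'A_0\ \sim\ \Sigma(\rho)UR,\qquad R=B_0U'A_0 .
$$

*(ii) Convexity.* For $y\in\mathbb R^r$, let $e^y=\operatorname{diag}(e^{y_1},\dots,e^{y_r})$ and $h(y)=\mathbb E\,\Phi(e^yUR)$. The function $h$ is symmetric because $U$ is Haar. It is unchanged when a constant is added to all coordinates.

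By (1) and the Cauchy–Binet formula,

$$
\sum_{i\le j}\log s_i(e^yUR)=\max_{H'}\ \frac12\log\sum_{|I|=j}\exp\Big(2\sum_{i\in I}y_i\Big)\det\big((URH')_I\big)^2 ,
$$

where $H'$ runs over $r\times j$ frames and the index $I$ selects rows. This expression is convex in $y$, and it is affine for $j=r$. Writing $\ell_y=\ell(e^yUR)$, we obtain

$$
\ell_{\theta y+(1-\theta)y'}\prec\theta\ell_y+(1-\theta)\ell_{y'}\qquad(0\le\theta\le1).
$$

Since $\Phi_r$ is convex and symmetric, $h$ is convex.

*(iii) Comparison.* Let $\rho<\rho'$, $y=\ell(\Sigma(\rho))$ and $y'=\ell(\Sigma(\rho'))$. By Theorem 6(iii), $y_i-y_i'$ decreases in $i$. These differences sum to zero, so their partial sums are non-negative and $y'\prec y$. By (ii), $h(y')\le h(y)$. Taking expectations completes the proof. ∎

Tail probabilities cannot replace spread functions in this proposition. For $B=\mathrm{Id}$ and $A=\operatorname{diag}(2,1)$, the probability that $\kappa>3/2$ is less than $1$ at $\rho=0$, but tends to $1$ as $\rho\to\infty$.

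### 5.2 Deep networks

**Theorem 9 (Every Width, Every Depth).** *Consider a network of type (A), or of type (B) with any $\eta\in[-1,1]$. For every fixed $n\times n$ matrix $D$ and every spread function $\Phi$, the expectation $\mathbb E\,\Phi(M(\boldsymbol\rho)D)$ is non-increasing in each $\rho_k\in[0,\infty)$.*

In particular, the plain network $\boldsymbol\rho=0$ is the worst member of its family for every spread function. The same holds for products of the absolute value layers $D_kW_k+\rho_k\mathrm{Id}$ of [1] with fixed sign patterns, since these factors have the law in Lemma 4(A).

*Proof.* By Lemma 4 we may replace $M$ by $N$. Fix $k$, and put $A=X_{k-1}\cdots X_1D$ and $B=X_p\cdots X_{k+1}$.

In case (B), condition on $A$, $B$ and $D_k$. Apply Proposition 8 with $BD_k$ in place of $B$, with $G=\sqrt n\,W_k$, and with $\rho=\sqrt n\,\rho_k$.

In case (A), $B$ is invariant. Hence $BX_kA\sim BOX_kA$ for an independent Haar matrix $O$. We have $OX_k=\rho_kO+OW_k$, where $OW_k$ has the law of $W_k$ and is independent of $O$. So Proposition 8 applies again. ∎

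At large depth the comparison holds for individual weights, and the gain is exponential.

**Theorem 10 (Exponential Gain).** *Consider type (A) with $\rho_k=\rho$ for all $k$, and let $M_p(\rho)$ represent the first $p$ layers. There is a strictly decreasing function $\Lambda$ on $[0,\infty)$, depending only on $n$, such that for each $\rho$*

$$
\frac1p\log\kappa(M_p(\rho))\to\Lambda(\rho)\qquad\text{almost surely.}
$$

*Thus, for any $\rho<\rho'$ and the same weights, $\kappa(M_p(\rho'))/\kappa(M_p(\rho))$ almost surely tends to zero exponentially fast.*

*Proof.* The existence of the limit follows the argument of [27]. By Lemma 4, the layer Jacobians are independent copies of the invariant matrix $X=\rho\,\mathrm{Id}+W_1$. The law of $\|Xx\|$ is the same for all unit vectors $x$. So $\log\|M_pe_j\|$ is a sum of $p$ independent copies of $\log\|Xu\|$, where $u$ is uniform on the sphere.

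The norm $\|M_p\|$ is within a factor $\sqrt n$ of $\max_j\|M_pe_j\|$. The same reasoning applies to $M_p^{-T}$. The law of large numbers therefore gives the limit

$$
\Lambda(\rho)=\mathbb E\big[h(y)+h(-y)\big],\qquad h(y)=\mathbb E_u\log\|e^yu\|,\qquad y_i=\log\sigma_i(\sqrt n\,\rho).
$$

The partial derivatives $\partial_ih(y)=\mathbb E_u[e^{2y_i}u_i^2/\|e^yu\|^2]$ sum to $1$. Exchanging $u_i$ and $u_j$ shows that $\partial_ih>\partial_jh$ whenever $y_i>y_j$. By Theorem 6, the velocities $y_i'$ increase strictly in $i$ for $\rho>0$. Chebyshev's sum inequality now gives

$$
\sum_iy_i'\,\partial_ih(y)\ <\ \frac1n\sum_iy_i'\ <\ \sum_iy_i'\,\partial_ih(-y).
$$

Hence $h(y)+h(-y)$ decreases strictly along every trajectory, and so does $\Lambda$. ∎

## 6 The Standard Residual Block

For type (C), the factor in Lemma 4 has the form $\rho\,\mathrm{Id}+GA$ with $A$ not orthogonal, and the flow (6) is no longer available. We use instead the identity

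$$
\kappa=\frac{s_1\cdot(s_1\cdots s_{n-1})}{|\det|} \tag{7}
$$

for invertible matrices. We will see that the numerator always moves in the favorable direction. The determinant factors over the layers, so only a one-layer estimate remains.

Throughout this section, $m\ge n$, $A$ is an $m\times n$ matrix, and $G$ is a standard Gaussian $n\times m$ matrix. For fixed $A$ and $\rho>0$, put

$$
\Delta_A(\rho)=\mathbb E\log|\det(\mathrm{Id}+GA/\rho)| .
$$

### 6.1 Reduction to a determinant

**Lemma 11.** *For every fixed $A$, every fixed invertible $R$ and $0<\rho<\rho'$,*

$$
\mathbb E\log\kappa\big((\rho\,\mathrm{Id}+GA)R\big)-\mathbb E\log\kappa\big((\rho'\mathrm{Id}+GA)R\big)\ \ge\ \Delta_A(\rho')-\Delta_A(\rho).
$$

*Proof.* Put $N_t=(\mathrm{Id}+tGA)R$. By (7) and the scale invariance of $\kappa$, it suffices to show that $\mathbb E\log(s_1\cdots s_j)(N_t)$ is non-decreasing in $t\geq0$ for $1\le j\le n-1$.

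Let $Y$ be an $n\times j$ matrix of rank $j$, let $a\in\mathbb R^j$, and let $g\in\mathbb R^n$ be standard Gaussian. We claim that

$$
\mathbb E\log\mathrm{vol}(Y+ga^T)\ge\log\mathrm{vol}(Y). \tag{8}
$$

After a rotation on the right, only the first column $y$ is perturbed. The volume is then a constant times the norm of the projection of $y+\|a\|g$ onto the orthogonal complement of the other columns. This complement has dimension $n-j+1\ge2$. In such dimensions the logarithm of the norm is subharmonic, which proves (8).

For $t'>t$, the matrix $N_{t'}$ has the law of $N_t+\sqrt{t'^2-t^2}\,G'AR$, where $G'$ is an independent copy of $G$. Given $N_t$, choose a frame $H$ that attains the maximum in (1). The matrix $G'ARH$ is a sum of $m$ independent terms of the form $ga^T$. Applying (8) to each term, and then (1), proves the monotonicity. ∎

In the next two lemmas we may assume that $m=n$ and $A=\operatorname{diag}(a_1,\dots,a_n)$ with $a_i\ge0$. Indeed, if $A=V\operatorname{diag}(a)U^T$, then $U^TGAU=(U^TGV)\operatorname{diag}(a)$, and $U^TGV$ is standard Gaussian.

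**Lemma 12 (Derivative of the Determinant).** *The function $\Delta_A$ is continuously differentiable, and*

$$
\rho\,\Delta_A'(\rho)\ \ge\ \frac{\|A\|_F^2}{\rho^2}-\frac32\Big(n+\frac{\|A\|_F^2}{\rho^2}\Big)\,\mathbb P\big[s_n(\rho\,\mathrm{Id}+GA)\le3\|A\|\big].
$$

*Proof.* *(i) A scalar function.* Let $L(\mu)=\mathbb E\log|\mu+\zeta|$ with $\zeta$ standard normal. The function $\mathbb E\log|\mu+\sqrt t\,\zeta|=\frac12\log t+L(\mu/\sqrt t)$ solves the heat equation, so $L''+\mu L'=1$. Since $L$ is even,

$$
L'(\mu)=e^{-\mu^2/2}\int_0^\mu e^{t^2/2}\,dt .
$$

Thus $\beta(\mu)=\mu L'(\mu)-1$ is continuous, bounded, and at least $-1$. Moreover,

$$
\beta(\mu)\ge\mu^{-2}\qquad\text{for }\mu\ge2. \tag{9}
$$

To see this, note that $e^{\mu^2/2}(L'-\mu^{-1}-\mu^{-3})$ has derivative $3\mu^{-4}e^{\mu^2/2}>0$. It is positive at $\mu=2$ because

$$
\int_0^2e^{t^2/2}dt>2\Big(1+\frac23+\frac25+\frac4{21}+\frac2{27}\Big)>4.66>\frac58e^2 .
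$$

*(ii) One column at a time.* Let $X=\rho\,\mathrm{Id}+GA$. For each $i$ with $a_i>0$, let $\nu_i$ be a unit normal to the columns of $X$ other than the $i$-th, chosen with $\nu_i[i]\ge0$. Put $\mu_i=\rho\,\nu_i[i]/a_i$. The distance of the $i$-th column from the span of the others is

$$
\|X^T\nu_i\|=a_i\,|\mu_i+\zeta_i|, \tag{10}
$$

where $\zeta_i$ is standard normal and independent of the other columns.

Hence $\mathbb E\log|\det X|$ equals $\log a_i+\mathbb EL(\mu_i)$ plus a term that does not depend on $a_i$. Its derivative with respect to $\log a_i$ is $-\mathbb E\beta(\mu_i)$. By dominated convergence, these derivatives are jointly continuous in the positive $a_j$. Since $\Delta_A(\rho)$ depends only on the quotients $a_i/\rho$, we obtain

$$
\rho\,\Delta_A'(\rho)=\sum_{i:\,a_i>0}\mathbb E\,\beta(\mu_i).
$$

*(iii) The bound.* We have $\mu_i\le\rho/a_i$. So (9) and $\beta\ge-1$ give

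$$
\mathbb E\beta(\mu_i)\ge\frac{a_i^2}{\rho^2}-\Big(1+\frac{a_i^2}{\rho^2}\Big)\mathbb P[\mu_i<2].
$$

If $\mu_i<2$ and $|\zeta_i|\le1$, then $s_n(X)\le3\|A\|$ by (10). Since $\mathbb P[|\zeta_i|\le1]>2/3$, it follows that $\mathbb P[\mu_i<2]\le\frac32\mathbb P[s_n(X)\le3\|A\|]$. Summing over $i$ completes the proof. ∎

### 6.2 Monotonicity above the gain of the branch

**Lemma 13 (Smallest Singular Value).** *Let $0<\varepsilon\le K$ and $\delta=\varepsilon^2/(72K)$. There are $C,c>0$, depending only on $\varepsilon$ and $K$, with the following property. If $\|A\|\le K/\sqrt n$ and $\|A\|_F+\varepsilon\le\rho\le K$, then*

$$
\mathbb P\big[s_n(\rho\,\mathrm{Id}+GA)<\delta\big]\le Ce^{-cn}.
$$

*Proof.* The case $A=0$ is trivial. Otherwise, by approximation and Fatou's lemma, we may assume that the diagonal matrix $A$ is invertible. We have

$$
s_n=\min_{\|u\|=1}\max_{\|v\|=1}\big(v^TGAu+\rho\,v^Tu\big).
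$$

Apply Proposition 2 with $w=Au$. It bounds the probability in question by $2\,\mathbb P[\min_{\|u\|=1}\Theta(u)\le\delta]$, where

$$
\Theta(u)=\big\|\rho u+\|Au\|\,g\big\|+h^TAu .
$$

Put $\hat g=g/\|g\|$. By Gaussian concentration, outside an event of probability $Ce^{-cn}$ we have

$$
\|g\|\le2\sqrt n,\qquad \|Ag\|\le\rho-\varepsilon/2,\qquad \|Ah\|\le\rho-\varepsilon/2,\qquad |h^TA\hat g|\le\delta .
$$

Let $\tau$ be the length of the component of $u$ orthogonal to $g$. Then $h^TAu\ge-\delta-\tau(\rho-\varepsilon/2)$.

The first term of $\Theta$ is at least $\rho\tau$. It is also at least $\rho-\|Au\|\,\|g\|\ge\rho-\|Ag\|-2K\tau$. Therefore

$$
\Theta(u)\ge\max\{\varepsilon\tau/2,\ \varepsilon/2-3K\tau\}-\delta .
$$

Use the first expression when $\tau\ge\varepsilon/(12K)$ and the second otherwise. In both cases $\Theta(u)\ge\varepsilon^2/(24K)-\delta=2\delta$. ∎

The branch of a type (C) layer has root-mean-square gain

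$$
\gamma=\sqrt{(1+\eta^2)/2}.
$$

**Theorem 14 (Standard Block, Every Depth).** *For each $\varepsilon>0$ there is an $n_0(\varepsilon)$ with the following property. Consider a network of type (C) with $m\ge n\ge n_0(\varepsilon)$, any $\eta\in[-1,1]$ and any depth $p$. Suppose that for each $k$ either $\rho_k'=\rho_k>0$ or $\rho_k'>\rho_k\ge\gamma+\varepsilon$. Then, for every fixed invertible $D$,*

$$
\mathbb E\log\kappa(M(\boldsymbol\rho)D)-\mathbb E\log\kappa(M(\boldsymbol\rho')D)\ \ge\ \frac{\gamma^2}{4}\sum_{k=1}^p\Big(\frac1{\rho_k^{2}}-\frac1{\rho_k'^{\,2}}\Big).
$$

For ReLU the range includes the usual choice $\rho_k=1$. The gain guaranteed for each layer does not depend on how badly the other layers are conditioned.

*Proof.* We may assume $\varepsilon\le1$. By telescoping, we may change one $\rho_k=\rho$ at a time.

*(i) Isolating one layer.* By Lemma 4, $MD\sim BX_kB'$, where $B=X_p\cdots X_{k+1}$ and $B'=X_{k-1}\cdots X_1D$ are almost surely invertible. Let $U,U'$ be independent Haar matrices. Since $B$ is invariant, $BX_kB'\sim BUX_kB'$. Since $X_k$ is invariant, $UX_k$ has the law of $UX_kU'$. Lemma 3 now gives

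$$
MD\sim X_kR,\qquad R=UBU'B' .
$$

The matrix $R$ is independent of layer $k$ and does not involve $\rho$. Also, $X_k=\rho\,\mathrm{Id}+GA$ with $G=\sqrt m\,V_k$ and $A=D_kW_k/\sqrt m$.

Let $\mathcal E_\rho$ be the event $s_n(X_k)\le3\|A\|$. Apply Lemmas 11 and 12 conditionally on $A$ and $R$, and take expectations. The decrease in $\mathbb E\log\kappa$ is then at least

$$
\int_{\rho_k}^{\rho_k'}\Big(\mathbb E\|A\|_F^2-\frac32n\rho^2\,\mathbb P[\mathcal E_\rho]-\frac32\,\mathbb E\big[\|A\|_F^2\,\mathbf 1_{\mathcal E_\rho}\big]\Big)\frac{d\rho}{\rho^3}. \tag{11}
$$

*(ii) The size of $A$.* The quantity $\|A\|_F^2=\frac1m\sum_iD_k[i,i]^2\|w_i\|^2$ is an average of $m\ge n$ independent variables. They have mean $\gamma^2$ and uniformly bounded sub-exponential norms. Hence $\|A\|_F\le\gamma+\varepsilon/2$ outside an event of probability $Ce^{-cn}$. Here and below the constants depend only on $\varepsilon$.

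We also have $\mathbb E\|A\|_F^4\le\mathbb E\|w_1\|^4\le3$. Finally, for $t>0$, we have $\|A\|\le(2+t)/\sqrt n$ outside an event of probability $e^{-nt^2/2}$.

*(iii) The exceptional event.* We claim that, for large $n$,

$$
\mathbb P[\mathcal E_\rho]\le Ce^{-cn\rho}\qquad\text{for all }\rho\ge\gamma+\varepsilon. \tag{12}
$$

For $\rho\le36$, use (ii) with $t=1$, and apply Lemma 13 with $\varepsilon/2$ and $K=36$. This gives (12) as soon as $9/\sqrt n<\delta$.

For $\rho\ge36$ and $n\ge9$, take $t=\sqrt\rho/2\ge3$. Given $A$, reduce to a square $G$ as before Lemma 12. Outside an event of probability $2e^{-n\rho/8}$, we have $\|GA\|\le(2+t)^2$ and $3\|A\|\le2+t$. Then

$$
s_n(X_k)-3\|A\|\ge\rho-(2+t)(3+t)>\rho-4t^2=0,
$$

so $\mathcal E_\rho$ does not occur. This proves (12).

*(iv) Conclusion.* By the Cauchy–Schwarz inequality, the bracket in (11) is at least

$$
\gamma^2-\frac32n\rho^2\,\mathbb P[\mathcal E_\rho]-\frac32\sqrt{3\,\mathbb P[\mathcal E_\rho]} .
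$$

By (12), the last two terms tend to zero as $n\to\infty$, uniformly in $\rho\ge\gamma+\varepsilon$. Since $\gamma^2\ge1/2$, the bracket is at least $\gamma^2/2$ for $n\ge n_0(\varepsilon)$. Integration gives the theorem. ∎

The same lemmas apply to the long skip connection $M(\rho)=D_pW_p\cdots D_1W_1+\rho\,\mathrm{Id}$ of [1]. Let $W_1$ have independent $N(0,1/n)$ entries, and let all other factors be fixed. Then $M(\rho)^T=\rho\,\mathrm{Id}+GA$ with $A=(D_pW_p\cdots W_2D_1)^T/\sqrt n$. Suppose that $\|A\|\le K/\sqrt n$ and $\|A\|_F\ge1/K$. Lemmas 11–13 show that $\mathbb E\log\kappa(M(\rho))$ is strictly decreasing on $[\|A\|_F+\varepsilon,K]$ for $n\ge n_0(\varepsilon,K)$.

## 7 Conclusions

The steady improvement of conditioning with the skip strength, observed numerically in [1], fails for individual weights. For a Gaussian layer it holds exactly in distribution, for every ratio of singular values and at every width. Convexity carries it to deep absolute value networks and to deep ReLU networks with orthogonal skip connections. For the standard ReLU block, the expected log condition number decreases at every depth, once the network is wide enough and the skip strength exceeds the gain of the branch.

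Our results concern random weights and a fixed input, so they describe the local loss landscape at initialization. We leave two questions open. The first is whether Theorem 14 has a counterpart below the gain $\gamma$ and at all widths. The second is whether the tail probabilities of $\kappa$ are monotone for deep networks of type (A). The example after Proposition 8 shows that a proof would have to use the randomness of the neighboring layers.
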